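# Most Linear Policies Can Be Taught with O(d) Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

A Linear Behavior Cloning (LBC) learner keeps every weight vector in $\mathbb R^d$ that agrees with its demonstrations. Teaching it one particular policy may take a demonstration in every state, and finding a smallest teaching set is NP-hard already for $d=3$. We ask whether a feature map can make most of its policies this difficult, and show that it cannot. The teaching dimension, averaged over all realizable policies, is less than $3d$. This holds for any numbers of states and actions, with no general position assumption. At most a $3d/t$ fraction of the policies need $t$ or more demonstrations, which is tight up to a constant factor. The bound also applies to the size of the reduced set cover problem. Consequently, for fixed $d$, most policies can be taught optimally in polynomial time.

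## 1 Motivation

Bharti, Wright, Singla and Zhu [1, 2] showed that teaching a target policy to an LBC learner amounts to covering the extreme rays of a cone. Each demonstrated state covers some of the rays. Since several states may share a ray, the teacher faces a set cover problem, which can have a large optimum and be hard to solve.

These results concern one target at a time, whereas a feature map is normally meant to express many. **Can a feature map make most of its realizable policies hard to teach?**

For two actions the answer is no, by classical counting in hyperplane arrangements [4, 5, 6]. That argument bounds the average number of extreme rays, and it fails for many actions. If the feature vectors of a single state are the vertices of a cyclic polytope in $\mathbb R^4$, then *every* target has $|\mathcal A|-1$ extreme rays. A bound depending on $d$ alone must account for the way states cover rays.

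**Example 1 (Pick the best route).** Each road of a network has $d$ attributes, such as time, toll and fuel. A state is an origin–destination pair, an action is a route, and its features are the attribute totals. A weight vector thus produces a table of preferred routes. There may be exponentially many actions. The same choice between two detours also recurs in many states, so rays are shared even when the attributes are generic. Nevertheless, averaged over all tables that weights can produce, fewer than $3d$ routes determine the whole table. We return to this in Section 4.1.

**Our Contributions.** We prove that the mean teaching dimension is below $3d$ for every feature map (Theorem 5), and we determine the worst-case tail up to a constant factor (Proposition 9). We give an exact teaching algorithm that runs in time $2^{3d/\delta}\,\mathrm{poly}$ on all but a $\delta$ fraction of the targets (Theorem 6). We also give an efficient approximation with mean ratio at most $1+\ln(3d)$, regardless of the number of actions (Corollary 8).

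## 2 Problem Formulation

### 2.1 The Learner

Let $\mathcal S$ be a finite set of states. State $s$ has a finite nonempty action set $\mathcal A_s$, with features $\phi(s,a)\in\mathbb R^d$, where $d\ge1$. Write $\psi_{sab}=\phi(s,a)-\phi(s,b)$. After seeing a policy $\pi$ demonstrated on $T\subseteq\mathcal S$, the learner holds the version space

$$V(\pi,T)=\{w\in\mathbb R^d:\ \langle w,\psi_{s\pi(s)b}\rangle>0\ \text{ for all } s\in T,\ b\ne\pi(s)\}.$$

Put $C_\pi=V(\pi,\mathcal S)$. The policy $\pi$ is *realizable* if $C_\pi\neq\emptyset$, and $\Pi$ denotes the set of realizable policies.

Actions with equal features at the same state are regarded as one action. Merging them does not affect the teaching sets of any realizable target. Without this convention, one could make a chosen target the only realizable policy by duplicating all other actions. We assume nothing else about $\phi$.

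The open cones $C_\pi$, $\pi\in\Pi$, are disjoint and cover $\mathbb R^d$ apart from finitely many hyperplanes. With $v_\pi=\sum_s\phi(s,\pi(s))$, we have $\langle w,v_\pi\rangle>\langle w,v_\rho\rangle$ whenever $w\in C_\pi$ and $\rho\ne\pi$. In particular, the vectors $v_\pi$ are distinct.

### 2.2 The Teacher

A set $T$ *teaches* $\pi\in\Pi$ if $V(\pi,T)=C_\pi$. The teaching dimension $\mathrm{TD}(\pi)$ is the least size of such a set. A teaching set is *irredundant* if none of its proper subsets teaches $\pi$. Unless stated otherwise, $\mathbb E$ and $\Pr$ refer to a uniformly random $\pi\in\Pi$.

Let $\Delta(\pi,\rho)=\{s:\pi(s)\ne\rho(s)\}$.

**Definition (Critical set).** The *critical sets* of $\pi$ are the inclusion-minimal members of $\{\Delta(\pi,\rho):\rho\in\Pi\setminus\{\pi\}\}$. Their number is $\kappa(\pi)$.

**Example 2 (Shared rays in $\mathbb R^2$).** Two states each have actions $0,1,2$. The features are $(0,0),(1,0),(0,1)$ at state 1 and $(0,0),(2,0),(0,1)$ at state 2. The realizable policies are $00$, $11$, $21$ and $22$. Policy $00$ has two extreme rays, each covered by both states, and its only critical set is $\{1,2\}$. Policy $11$ has the critical set $\{1\}$, policy $22$ has $\{2\}$, and policy $21$ has both.

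## 3 Algorithm and Analysis

The four lemmas of this section are proved in the appendix.

### 3.1 Teaching as Hitting the Critical Sets

Distinct $\pi,\rho\in\Pi$ are *neighbors*, written $\pi\sim\rho$, if $F_{\pi\rho}=\overline{C_\pi}\cap\overline{C_\rho}$ has dimension $d-1$. Put $n_{\pi\rho}=(v_\pi-v_\rho)/\|v_\pi-v_\rho\|$. As in [1], a state $s$ *covers* a ray of $\pi$ if some $\psi_{s\pi(s)b}$ lies on it. The first lemma restates the covering criterion of [1] in terms of neighbors.

**Lemma 1 (Rays and neighbors).** Let $\pi\in\Pi$.

(a) The facets of $\overline{C_\pi}$ are the sets $F_{\pi\rho}$, one for each $\rho\sim\pi$, with inward normals $n_{\pi\rho}$. Equivalently, these normals span the extreme rays of the cone generated by the vectors $\psi_{s\pi(s)b}$.

(b) For $\rho\sim\pi$, the states that cover the ray through $n_{\pi\rho}$ are exactly those in $\Delta(\pi,\rho)$.

(c) The critical sets of $\pi$ are the minimal sets among the $\Delta(\pi,\rho)$ with $\rho\sim\pi$. A set $T$ teaches $\pi$ if and only if it meets all of them.

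For a critical set $B$ of $\pi$, let

$$K=\{\rho\in\Pi:\Delta(\pi,\rho)\subseteq B\}.$$

We call $K$ a *block* and $\pi$ an *anchor* of $K$. By minimality, $\Delta(\pi,\rho)=B$ for every $\rho\in K\setminus\{\pi\}$. Hence, for each such $\rho$,

$$K=\{\tau\in\Pi:\ \tau(s)=\pi(s)\text{ whenever }\pi(s)=\rho(s)\}.\tag{1}$$

So $\pi$ anchors exactly $\kappa(\pi)$ blocks, and any two of them have only $\pi$ in common.

Since $B$ is the set of states at which the members of $K$ do not all agree, the cone $V_K=V(\pi,\mathcal S\setminus B)$ depends only on $K$. If $\tau\in K$ has a neighbor $\rho\notin K$, then $\Delta(\tau,\rho)$ contains a state outside $B$. Lemma 1(b) therefore gives

$$\langle w,n_{\tau\rho}\rangle>0\qquad\text{for all } w\in V_K,\ \tau\in K,\ \rho\notin K,\ \rho\sim\tau.\tag{2}$$

Our task is to count the pairs (anchor, block). The difficulty comes from blocks with a single anchor. In Example 2, the whole of $\Pi$ is a block whose only anchor is $00$.

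### 3.2 Counting Blocks with Gaussian Weights

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, with density $\varphi$. For $\rho\sim\pi$ define

$$m_\pi=\gamma(C_\pi),\qquad g_\pi=\frac1{m_\pi}\int_{C_\pi}w\,d\gamma,\qquad a_{\pi\rho}=a_{\rho\pi}=\int_{F_{\pi\rho}}\varphi,$$

where the last integral uses $(d-1)$-dimensional volume. Policy $\pi$ gives its neighbor $\rho$ the weight

$$\sigma(\pi,\rho)=\frac{a_{\pi\rho}\,\langle g_\pi,n_{\pi\rho}\rangle}{m_\pi}>0 .$$

Each policy gives out less than $d$ in total, however many neighbors it has.

**Lemma 2 (Budget).** For every $\pi\in\Pi$, $\ \sum_{\rho\sim\pi}\sigma(\pi,\rho)=\|g_\pi\|^2<d$.

The main step is that every block uses up a constant amount of this weight.

**Lemma 3 (Cost of a block).** If $\pi$ is an anchor of $K$, then

$$\sum_{\rho\in K,\ \rho\sim\pi}\big(\sigma(\pi,\rho)+\sigma(\rho,\pi)\big)\ \ge\ \frac12 .$$

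*Proof Sketch.* Delete $\pi$ from $K$ and let the remaining policies compete for $V_K$. Each neighbor $\rho$ then owns a convex region, made of $C_\rho$ and a piece of $C_\pi$. The Gaussian cross-sections of this region parallel to $F_{\pi\rho}$ are log-concave. On at least one side of the facet, they therefore never exceed the cross-section at the facet. If this happens on the side of $C_\rho$ for some $\rho$, that neighbor alone pays $1/2$. Otherwise it happens on the side of $C_\pi$ for every $\rho$, and $\pi$ pays $1/2$ in total.

To handle blocks with several anchors we use a support vector argument. For a nonempty open convex cone $V$, let $z(V)$ be the point of least norm among the centers of open unit balls contained in $V$.

**Lemma 4 (Support).** Each $\pi\in\Pi$ anchors at most $d$ blocks $K$ with $z(V_K)\notin C_\pi$.

### 3.3 The Teaching Algorithm and Analysis

**Theorem 5 (Mean teaching dimension).** For every feature map into $\mathbb R^d$,

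$$\mathbb E\,\mathrm{TD}(\pi)\le\mathbb E\,\kappa(\pi)<3d,\qquad\text{and hence}\qquad \Pr[\mathrm{TD}(\pi)\ge t]<\frac{3d}{t}\quad\text{for all }t>0 .$$

Moreover, every irredundant teaching set of $\pi$ has at most $\kappa(\pi)$ states.

*Proof.* By Lemma 1(c), each state of an irredundant teaching set $T$ is the only member of $T$ in some critical set. Thus $\mathrm{TD}(\pi)\le|T|\le\kappa(\pi)$.

Choose one anchor for each block and apply Lemma 3. By (1), an unordered pair $\{\pi,\rho\}$ appearing in the resulting sum determines its block. No pair is used by two blocks, so Lemma 2 gives

$$\tfrac12\,\#\{\text{blocks}\}\le\sum_{\pi\in\Pi}\sum_{\rho\sim\pi}\sigma(\pi,\rho)<d\,|\Pi| .$$

Now $\sum_\pi\kappa(\pi)$ counts the pairs $(\pi,K)$ in which $\pi$ anchors $K$. By Lemma 4, at most $d|\Pi|$ of these have $z(V_K)\notin C_\pi$. Since the cones $C_\pi$ are disjoint, each block appears in at most one of the remaining pairs. There are thus fewer than $2d|\Pi|$ remaining pairs, and fewer than $3d|\Pi|$ pairs in all. The tail bound is Markov's inequality. ∎

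If every state has two actions, or if no extreme ray is shared, then every block has at least two anchors. In those cases Lemma 4 alone gives $\mathbb E\,\kappa\le2d$. Lemma 3 is what handles shared rays with many actions, which is also the setting where the teacher's problem is NP-hard.

Theorem 5 bounds the size of the teacher's reduced problem as well as its optimum. To exploit this, we add two standard set cover routines, removal of dominated elements and dynamic programming [13], to the TIE algorithm of [1]. For running times, we assume that the features are rational and listed explicitly, with total input length $L$.

**Algorithm 1: TIE with reduction to critical sets**

1. Compute the extreme rays of the target $\pi$ by the linear programs of [1].
2. For each ray, list the states that cover it. Let $\mathcal B$ be the family of distinct inclusion-minimal lists.
3. Set $f(\emptyset)=0$. For nonempty $X\subseteq\mathcal B$, in order of size, compute
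$$f(X)=1+\min_{s\in\bigcup X}f\big(\{B\in X:s\notin B\}\big).$$
4. Trace the minimizers back from $f(\mathcal B)$ and demonstrate those states.

**Theorem 6 (Exact teaching).** Algorithm 1 returns a minimum teaching set for every target, in time $2^{\kappa(\pi)}\mathrm{poly}(L)$. For every $\delta\in(0,1)$, this is at most $2^{3d/\delta}\mathrm{poly}(L)$ on more than a $1-\delta$ fraction of the targets.

*Proof.* Steps 1 and 2 take polynomial time, and by Lemma 1 the family $\mathcal B$ consists of the critical sets. By induction, $f(X)$ is the least number of states that meet all members of $X$. The table has $2^{\kappa(\pi)}$ entries, and Theorem 5 gives $\Pr[\kappa\ge3d/\delta]<\delta$. ∎

For fixed $d$, taking $\delta=1/\log_2L$ gives polynomial time on all but a vanishing fraction of the targets. When $d$ is allowed to grow, restricting attention to most targets no longer helps.

**Proposition 7 (Hardness for all targets at once).** Every set cover instance with sets of size at most three converts, in polynomial time, to a feature map with at most eight actions per state such that the teaching sets of *every* realizable target are exactly the covers.

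*Proof.* Let nonempty sets $U_s$, $s\in\mathcal S$, have union $[d]$. Put $\mathcal A_s=\{\pm1\}^{U_s}$ and $\phi(s,a)=\sum_{i\in U_s}a_ie_i$. The cones $C_\pi$ are the open orthants. A demonstration at $s$ reveals exactly the signs of $w_i$ for $i\in U_s$. So $T$ teaches any given target if and only if $\bigcup_{s\in T}U_s=[d]$. ∎

For large $d$ one can approximate instead.

**Corollary 8 (Approximate teaching).** Suppose $|\Pi|\ge2$. Replace steps 3 and 4 by greedy set cover on $\mathcal B$. The resulting polynomial-time algorithm returns teaching sets $T_\pi$ with

$$\mathbb E\,|T_\pi|<3d\qquad\text{and}\qquad\mathbb E\big[\,|T_\pi|/\mathrm{TD}(\pi)\,\big]\le1+\ln(3d).$$

*Proof.* Every greedy step meets a new critical set, so $|T_\pi|\le\kappa(\pi)$. On a universe of size $\kappa$, the greedy ratio is at most $1+\ln\kappa$ [14]. Apply Jensen's inequality and Theorem 5. ∎

## 4 Examples

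We give one application, followed by three families that show the limits of Theorem 5.

### 4.1 Pick the Best Route

Consider a finite deterministic decision process with finite horizon, whose reward is linear in $d$ features. Let $\mathcal S$ be its start states, and let the actions at $s$ be the distinct feature totals of trajectories from $s$. A demonstration declares one trajectory optimal.

By Theorem 5, fewer than $3d$ such trajectories determine the optimal feature total at every start state, on average over the realizable tables of totals. The bound does not depend on the horizon or on the size of the process. Example 1 is the same construction with origin–destination pairs as states. The running times of Section 3.3 still require the actions to be listed.

### 4.2 Two Actions

Let $d\ge2$, and take $n$ two-action states whose difference vectors are in general position. By Cover's formula [4], there are $r(n,d)=2\sum_{i<d}\binom{n-1}{i}$ policies. Each of the $n$ hyperplanes carries $r(n-1,d-1)$ facets, and each facet forces one demonstration for each of its two policies. Hence

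$$\mathbb E\,\mathrm{TD}=\frac{2n\,r(n-1,d-1)}{r(n,d)}\longrightarrow2d-2\qquad(n\to\infty).$$

The largest possible mean is therefore $\Theta(d)$.

### 4.3 The Capped Pyramid

**Proposition 9 (The tail is tight).** For all integers $d,t\ge3$, some feature map into $\mathbb R^d$ has

$$\Pr[\mathrm{TD}\ge t]\ge\tfrac1{40}\min\{1,d/t\}.$$

*Proof.* Start in $\mathbb R^3$. Let $Q$ be a pyramid over a $t$-gon, with apex $q$. Let its triangular side facets be $G_1,\dots,G_t$, with outward normals $u_i$, and let $x_i$ be the centroid of $G_i$ plus $\eta u_i$. For small $\eta>0$ the following hold, because they are open conditions that hold at $\eta=0$.

(i) If $y$ is a vertex of $Q$ outside $G_i$, or $y=x_j$ with $j\ne i$, then $(x_i+y)/2$ is interior to $Q$.

(ii) Some vector $u$ scores $q$ strictly above all other vertices and all the $x_i$.

Take $t$ states. The feature vectors at state $i$ are $x_i$ and the vertices of $Q$.

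Put $h(w)=\max_{y\in Q}\langle w,y\rangle$. If $w$ selects $x_i$ at state $i$, then $\langle w,x_i\rangle>h(w)$, so every $y$ in (i) has $\langle w,y\rangle<h(w)$. All other states then select one common vertex of $G_i$. If no $x_i$ is selected, all states select one common vertex of $Q$. Thus $|\Pi|\le3t+(t+1)=4t+1$.

The vector $u$ realizes the constant policy $q$. For small $\varepsilon>0$, the vector $u_i+\varepsilon u$ selects $x_i$ at state $i$ and $q$ elsewhere. So every singleton is a critical set of the constant policy $q$, which therefore has teaching dimension $t$.

Now place $k=\lfloor d/3\rfloor$ copies of this instance on disjoint states and disjoint coordinates. Realizable policies are $k$-tuples of realizable policies, and teaching dimensions add. Hence

$$\Pr[\mathrm{TD}\ge t]\ge1-\Big(1-\frac1{4t+1}\Big)^k\ge(1-e^{-1})\min\Big\{1,\frac{k}{4t+1}\Big\}.$$

The claim follows from $k\ge d/5$ and $4t+1\le5t$. ∎

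### 4.4 Other Distributions on Targets

Theorem 5 counts policies, and it does not extend to targets induced by a Gaussian weight vector. Take $n\ge3$ two-action states with difference vectors $(\eta p_i,1)\in\mathbb R^3$, where the $p_i$ are the vertices of a regular $n$-gon centered at the origin. The two constant policies each need all $n$ states. As $\eta\to0$, a Gaussian vector induces one of them with probability tending to one.

The bound does survive under any distribution that varies slowly between neighbors.

**Proposition 10.** Let $\nu$ be a distribution on $\Pi$ with $\nu(\pi)\le R\,\nu(\rho)$ whenever $\pi\sim\rho$, where $R\ge1$. Then $\mathbb E_\nu\,\mathrm{TD}\le\mathbb E_\nu\,\kappa<2(1+R)d$.

*Proof.* The blocks anchored at $\pi$ share only $\pi$. Lemma 3 therefore gives

$$\kappa(\pi)\le2\sum_{\rho\sim\pi}\big(\sigma(\pi,\rho)+\sigma(\rho,\pi)\big).$$

Multiply by $\nu(\pi)$ and sum over $\pi$. Bound $\nu(\pi)\sigma(\rho,\pi)$ by $R\,\nu(\rho)\sigma(\rho,\pi)$, and apply Lemma 2 to both terms. ∎

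## 5 Related Work

The teaching dimension goes back to Goldman and Kearns [3]. The LBC model, its covering criterion, TIE and the worst-case hardness are due to Bharti et al. [1, 2]. Brown and Niekum [15] use a related set cover for inverse reinforcement learning.

The closest average-case results concern two actions. Cover [4] and Kumar et al. [6] treat hyperplanes in general or relaxed general position, and Fukuda et al. [5] treat arbitrary arrangements. All obtain a mean of $O(d)$. To our knowledge, no bound depending only on $d$ was known for arbitrary linear policies with many actions.

For many labels, Daniely and Shalev-Shwartz [8] compress linear predictors to $d$ examples by a minimum norm argument, of which Lemma 4 is a variant. Pabbaraju [9] proves that one-inclusion density is at most the DS dimension. Density counts policies that differ at a single state, so it controls the mean teaching dimension when no ray is shared, but it misses larger critical sets. No general bound in terms of VC or DS dimension is possible. The projective plane class of Kushilevitz et al. [7] has VC dimension two and mean teaching dimension of order the square root of its size.

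Geometrically, the $v_\pi$ are the vertices of the Minkowski sum of the polytopes $\mathrm{conv}\,\phi(s,\mathcal A_s)$. Theorem 5 says that the normal cone of a vertex is determined, on average, by fewer than $3d$ summands. Weibel [10] counts the faces of such sums using witnesses drawn from fewer than $d$ summands, under a general orientation assumption that excludes shared rays. Lemma 2 is a Gaussian form of the classical formula for volume as a sum of cones over facets. The reduction to one-dimensional log-concave profiles in Lemma 3 is in the spirit of localization [12], although here the partition is supplied by the policies themselves.

## 6 Conclusion

Every feature map into $\mathbb R^d$ has mean teaching dimension below $3d$, and the largest possible fraction of targets needing $t$ demonstrations is $\Theta(\min\{1,d/t\})$ for $d,t\ge3$. For fixed $d$, the NP-hardness of optimal teaching is confined to a vanishing fraction of the targets. We have not determined the sharp constant: for $d\ge2$, the supremum of the mean lies between $2d-2$ and $3d$.

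## Appendix

### A.1 Proof of Lemma 1

Let $F$ be a facet of $\overline{C_\pi}$ with inward unit normal $n$, and let $w$ lie in its relative interior. Each vector $\psi_{s\pi(s)b}$ is nonzero and has nonnegative inner product with all of $\overline{C_\pi}$. It is therefore orthogonal to $w$ exactly when it is a positive multiple of $n$. At least one such multiple occurs, since $F$ is a facet.

Let $\rho(s)$ be the action $b$ for which $\psi_{s\pi(s)b}$ is the largest positive multiple of $n$, and put $\rho(s)=\pi(s)$ if there is none. This is well defined because the features at $s$ are distinct, and $\rho$ does not depend on $w$. For small $\varepsilon>0$ we have $w-\varepsilon n\in C_\rho$. Hence $\rho\in\Pi\setminus\{\pi\}$ and $F\subseteq\overline{C_\rho}$.

By construction, $v_\pi-v_\rho$ is a positive multiple of $n$. So $n=n_{\pi\rho}$, the two cones lie on opposite sides of $n^\perp$, and $F=F_{\pi\rho}$. Also by construction, $\Delta(\pi,\rho)$ is the set of states that cover the ray through $n$.

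Conversely, let $\tau\sim\pi$. The set $F_{\pi\tau}$ lies in the hyperplane $n_{\pi\tau}^\perp$, which separates the two cones. A relative interior point $w$ of $F_{\pi\tau}$ is thus in the relative interior of a facet of each cone, and $w-\varepsilon n_{\pi\tau}\in C_\tau$ for small $\varepsilon>0$. So $\tau$ is the policy constructed above for that facet. This proves (a) and (b), the statement about extreme rays being the usual duality of polyhedral cones.

If $T$ misses $\Delta(\pi,\tau)$ for some $\tau\in\Pi\setminus\{\pi\}$, then $C_\tau\subseteq V(\pi,T)$, and $T$ does not teach $\pi$. If $T$ meets $\Delta(\pi,\rho)$ for every $\rho\sim\pi$, then by (b) all strict facet inequalities of $C_\pi$ hold on $V(\pi,T)$, and $T$ teaches $\pi$. Applying both statements to $T=\mathcal S\setminus\Delta(\pi,\tau)$ shows that every $\Delta(\pi,\tau)$ contains $\Delta(\pi,\rho)$ for some neighbor $\rho$. This proves (c). ∎

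### A.2 Proof of Lemma 2

Since $\nabla\varphi(w)=-w\varphi(w)$, the divergence theorem on $C_\pi$ gives

$$m_\pi g_\pi=\sum_{\rho\sim\pi}a_{\pi\rho}\,n_{\pi\rho}.$$

Gaussian decay removes the boundary term at infinity. Taking the inner product with $g_\pi/m_\pi$ yields the stated identity.

The norm of a Gaussian vector is independent of its direction, and $C_\pi$ is a cone. By strict Jensen,

$$\|g_\pi\|^2<\frac1{m_\pi}\int_{C_\pi}\|w\|^2\,d\gamma=d.\qquad∎$$

### A.3 Proof of Lemma 3

We use two facts. The first is Prékopa's theorem [11]: integrating a log-concave function over some of its variables gives a log-concave function of the others. The second is elementary. If $0\le q\le M$ on $(0,\infty)$ and $\int_0^\infty q=m$, then

$$\int_0^\infty t\,q(t)\,dt=\int_0^\infty\!\!\int_u^\infty q(t)\,dt\,du\ \ge\ \int_0^{m/M}(m-Mu)\,du=\frac{m^2}{2M}.\tag{3}$$

**The partition.** For every $\rho\in K$,

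$$C_\rho=\{w\in V_K:\ \langle w,v_\rho\rangle>\langle w,v_\tau\rangle\text{ for all }\tau\in K\setminus\{\rho\}\}.\tag{4}$$

The inclusion from left to right is immediate. For the other, check the strict facet inequalities of $C_\rho$. Those for neighbors in $K$ appear on the right, and those for neighbors outside $K$ hold by (2).

Let $K'=K\setminus\{\pi\}$. For $\rho\in K'$ put

$$\ell_\rho(w)=\langle w,v_\pi-v_\rho\rangle,\qquad\lambda_\rho=\|v_\pi-v_\rho\|,$$

$$R_\rho=\{w\in V_K:\ \ell_\rho(w)<\ell_\tau(w)\text{ for all }\tau\in K'\setminus\{\rho\}\}.$$

The sets $R_\rho$ are open, convex and disjoint. Since the linear forms $\ell_\rho$ are distinct, these sets cover $V_K$ up to a null set. By (4),

$$R_\rho\cap\{\ell_\rho<0\}=C_\rho,\qquad R_\rho\cap\{\ell_\rho>0\}=R_\rho\cap C_\pi.\tag{5}$$

Let $J$ be the nonempty set of those $\rho\in K'$ for which $R_\rho$ meets $C_\pi$. For $\rho\in J$, the open convex set $R_\rho$ meets both sides of the hyperplane $\{\ell_\rho=0\}$. Its intersection with that hyperplane thus has dimension $d-1$, and by (5) it lies in $F_{\pi\rho}$. In particular, $\rho\sim\pi$.

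**The profiles.** For $\rho\in J$ let

$$p_\rho(t)=\frac1{\lambda_\rho}\int_{R_\rho\cap\{\ell_\rho=t\}}\varphi .$$

This is the density of $\ell_\rho$ under the restriction of $\gamma$ to $R_\rho$. By the previous paragraph,

$$p_\rho(0)\le M_\rho:=a_{\pi\rho}/\lambda_\rho .$$

By Prékopa's theorem, $p_\rho$ is log-concave, so it cannot exceed $p_\rho(0)$ at both a negative and a positive argument. Therefore $p_\rho\le M_\rho$ on all of $(-\infty,0)$ or on all of $(0,\infty)$.

**Case 1: some $\rho\in J$ has $p_\rho\le M_\rho$ on $(-\infty,0)$.** By (5), the function $q(t)=p_\rho(-t)$ has integral $m_\rho$ over $(0,\infty)$, and its first moment there is

$$\int_{C_\rho}(-\ell_\rho)\,d\gamma=m_\rho\lambda_\rho\langle g_\rho,n_{\rho\pi}\rangle .$$

By (3), this is at least $m_\rho^2\lambda_\rho/(2a_{\pi\rho})$. Rearranging gives $\sigma(\rho,\pi)\ge1/2$.

**Case 2: every $\rho\in J$ has $p_\rho\le M_\rho$ on $(0,\infty)$.** Put

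$$q=\sum_{\rho\in J}p_\rho,\qquad M=\sum_{\rho\in J}M_\rho,\qquad\ell=\min_{\tau\in K'}\ell_\tau .$$

By (5), on $(0,\infty)$ the function $q$ is the density of $\ell$ under the restriction of $\gamma$ to $C_\pi$. It has integral $m_\pi$ and is at most $M$. For each $\rho\in J$ we have $\ell_\rho\ge\ell$, so (3) gives

$$m_\pi\,\ell_\rho(g_\pi)=\int_{C_\pi}\ell_\rho\,d\gamma\ \ge\ \int_{C_\pi}\ell\,d\gamma\ \ge\ \frac{m_\pi^2}{2M}.$$

Hence

$$\sigma(\pi,\rho)=\frac{M_\rho\,\ell_\rho(g_\pi)}{m_\pi}\ge\frac{M_\rho}{2M},$$

and summing over $J$ gives at least $1/2$.

One of the two cases holds, and all weights are positive, so the lemma follows. ∎

### A.4 Proof of Lemma 4

By Lemma 1(a), $z=z(C_\pi)$ minimizes $\|w\|^2$ subject to $\langle w,n_{\pi\rho}\rangle\ge1$ for all $\rho\sim\pi$. By the optimality conditions and Carathéodory's theorem for cones, $z$ is a nonnegative combination of the normals of at most $d$ tight constraints. Let $I$ be the corresponding set of neighbors, and put

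$$W=\{w:\langle w,n_{\pi\rho}\rangle>0\text{ for all }\rho\in I\}.$$

The same optimality conditions show that $z(W)=z$.

Suppose a block $K$ anchored at $\pi$ contains no member of $I$. Then $C_\pi\subseteq V_K\subseteq W$ by (2). The sets of centers of unit balls in these three cones are nested, and the point of least norm in the largest belongs to the smallest. Hence $z(V_K)=z\in C_\pi$.

Each member of $I$ lies in at most one block anchored at $\pi$. So at most $d$ of these blocks have $z(V_K)\notin C_\pi$. ∎
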